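# How Much Guidance Does LLM Reasoning Need? A Minimax Theory of Reinforcement Learning with Biased Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with verifiable rewards (RLVR) is often supplied with guided samples, such as expert traces or hint-conditioned rollouts. These samples are biased and may be wrong most of the time. We determine what can be learned from them, and at what cost, for an arbitrary class of $e^d$ stochastic policies and an arbitrary verifier.

Suppose that on every question the guidance is within total variation $\delta<1$ of a policy in the class whose error is $\eta$. Then the best error that can be guaranteed without exponentially many rollouts is $u=\min\{1,\eta/(1-\delta)\}$. One algorithm comes within $\varepsilon$ of it using $O\big(\frac{d}{1-\delta}(1+\frac u\varepsilon)\big)$ guided samples and $O\big(\frac{d}{1-\delta}\frac{u+\varepsilon}{\varepsilon^2}\big)$ rollouts. In particular, if $\eta=0$, bias leaves no error floor, and $O(d/(1-\delta))$ guided samples suffice at every accuracy and response length.

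The number of guided samples is minimax optimal up to one logarithm. So is the number of rollouts when $\delta\ge1/2$ or $u=O(\varepsilon)$. We also give a variant built from supervised fine-tuning and clipped policy optimisation, and a variant for unknown multi-turn environments.

## 1 Introduction

A reasoning model learns nothing from a question on which all its rollouts fail. Methods such as LUFFY (Yan et al., 2025) and ExPO (Zhou et al., 2025) therefore add responses produced with outside help. Torres et al. (2026) describe such help by the distribution over responses that it induces, and study gradient estimators that mix guided and unguided samples.

They pose three questions: *when* guidance helps, *what its bias costs*, and *how it should be weighted*. Their answers concern gradient error and a neighbourhood of a stationary point. They do not say how accurate the trained model can be, or whether another algorithm could escape the bias.

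Guarantees on accuracy need much more from the guide. Rajaraman et al. (2026) show that $\tilde O(d)$ well-chosen demonstrations reach error $\varepsilon$, provided the teacher is a perfect member of the student's class. Practical guidance lies outside that class and makes mistakes. Softmax policies are never perfect, and proofs and programs have many correct forms.

We answer the three questions without these restrictions. The relevant quantity is the *overlap* $\beta_\pi(q)$ between the guidance and a policy $\pi$ on a question $q$. In its simplest form it is one minus their total variation distance. With no assumption on the guidance or the verifier, our algorithm satisfies, for every $\pi$ in the class and any chosen $\kappa\le1/2$,

$$\mathbb E\sum_t \beta_\pi(q_t)\cdot(\text{learner's error on }q_t)\;\le\;(1+4\kappa)\,\mathbb E\sum_t(\text{error of }\pi\text{ on }q_t)+\frac{6d}{\kappa}.$$

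It asks for guidance only after its own failures, so the same inequality limits how much guidance it uses.

**Contributions.**

- We prove the overlap inequality and derive global error rates (Theorems 1 and 2).
- We show that the error floor $\eta/(1-\delta)$ is exact. A learner that must output a mixture of class members has a floor of $\delta$ even when $\eta=0$ (Theorem 3).
- We prove lower bounds on guidance and rollouts for all algorithms. When $\eta=0$, any schedule that ignores the question needs about $1/\varepsilon$ times more guidance (Theorem 4).
- We obtain guidance costs logarithmic in $1/\varepsilon$, for $\eta=O(\varepsilon)$, using two standard training steps (Theorem 5) and in unknown stochastic environments (Theorem 6).

**Organization.** Section 2 covers earlier work, and Section 3 gives the model and the algorithm. Section 4 contains the upper and lower bounds. Section 5 analyses the two variants, and Section 6 lists what remains open.

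## 2 Related Work

**RL for LLM Reasoning.** Mousavi-Hosseini and Erdogdu (2026) show that outcome rewards alone can require exponentially many rollouts beyond the base model's support. Liu, Farina and Ozdaglar (2025) show that hints remove such a barrier in search trees.

**External Guidance for RL Reasoners.** Calling for help after a failure is established practice (Nath et al., 2025). The closest theorem is due to Rajaraman et al. (2026). For deterministic models with unique correct answers, they use boosting to reach error $\varepsilon$ with $d\cdot\mathrm{polylog}(1/\varepsilon)$ demonstrations. They also treat stochastic models and reference models with full coverage, always assuming a perfect policy in the class. We allow partial overlap, an imperfect comparator and any verifier, and we prove lower bounds.

In MDPs, Amortila et al. (2022) need few expert queries when the expert is deterministic, its value is linear and resets are available. Sekhari et al. (2023) reduce queries under margin and structural conditions. Without rewards or such conditions, selective querying does not improve on behaviour cloning in the worst case (Foster, Block and Misra, 2024).

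**Theoretical Foundations.** Our guidance update is modelled on those of Syed and Schapire (2007) and Joshi et al. (2025), which compare a demonstration with the learner's answer under each candidate reward. For a perfect comparator, Joshi et al. use the support of each policy as its candidate reward, and that device would also serve here when $\eta=0$. It gives nothing for policies with full support. We replace supports by tests drawn from a minimax game, an idea related to the improper density estimation of Bousquet, Kane and Moran (2019).

Our rollout update combines sleeping experts (Blum and Mansour, 2007) with the product update of Cesa-Bianchi, Mansour and Stoltz (2007). Liu, Wei and Zimmert (2026) also compare policies on their shared mass, in distillation. Hanneke et al. (2018) separate proper from improper learning when a validity oracle is available. The proofs below do not depend on these results.

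## 3 Cover-and-Select

### 3.1 Problem Formulation

Questions $q$ are drawn from a distribution $P$ on a countable set. Responses lie in a finite set $\mathcal O$, such as all token strings of length $T$. A *rollout* submits a response $o$ and observes a loss $z=1-\text{reward}\in[0,1]$ with mean $\ell(o\mid q)$. The function $\ell$ is arbitrary and unknown, and any noise is independent across rollouts.

For measures $\nu,\nu'$ on $\mathcal O$, write $\nu(f)=\sum_o\nu(o)f(o)$, let $|\nu|$ be the total mass, and let $\nu\wedge\nu'$ be the pointwise minimum. We drop $q$ when it is fixed. A policy $\pi$ has error $\mathrm{err}(\pi,q)=\pi(\ell)$, and $\mathrm{err}(\pi)=\mathbb E_{q\sim P}\,\mathrm{err}(\pi,q)$.

The learner knows a finite class $\Pi$, and $d\ge\max\{1,\ln|\Pi|\}$. It may output a policy outside $\Pi$. At test time that policy gives one response, with no access to the verifier or the guidance.

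### 3.2 The Guidance Overlap

**Definition 1 (Guidance).** A guidance call on $q$ returns a sample $y\sim G(\cdot\mid q)$. The distribution $G$ is unknown, need not belong to any class, and may depend on earlier rounds of training.

This includes the guidance-augmented sampling distributions of Torres et al.

**Definition 2 (Overlap).** For $L\ge1$, let $\beta_L(G,\pi;q)=|LG\wedge\pi|$.

Thus $\beta_1=1-D_{\rm TV}(G,\pi)$, and $\beta_L=1$ exactly when $\pi\le LG$, which is the usual coverage condition. Torres et al. measure the distance from the guidance to the *current* policy. We measure it to a *good* policy.

### 3.3 The Algorithm

The parameters are $L\ge1$, $\kappa\in(0,1/2]$ and $s\ge1$. The last trades rollouts for guidance and can be taken to be 1. Set

$$C=2sL,\qquad \tau=\frac{\kappa}{s\log_2(1+s)}.$$

The algorithm keeps two unnormalised weight vectors on $\Pi$, starting from $w_1=v_1\equiv1/|\Pi|$. On question $q_t$ it takes four steps.

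1. **Cover.** Take a saddle point of the game
$$\max_{p\in\Delta(\mathcal O)}\;\min_{f_\pi:\mathcal O\to[0,1]}\;\sum_\pi w_t(\pi)\big[C\,p(f_\pi)+\pi(1-f_\pi)\big].$$
Let $\nu_\pi=Cp\wedge\pi$ be the part of $\pi$ that $p$ covers.

2. **Select.** Let $\hat\pi_t$ be the distribution proportional to $\sum_\pi v_t(\pi)\nu_\pi$.

3. **Roll out.** Independently draw $o\sim\hat\pi_t$ and $o'\sim p$, and observe their losses $z$ and $z'$. Set
$$X_\pi=\min\Big\{1,\frac{\pi(o')}{Cp(o')}\Big\}(z-z'),\qquad v_{t+1}(\pi)=v_t(\pi)(1+\kappa X_\pi).\tag{1}$$

4. **Ask on failure.** With probability $\tau z$, draw a guided sample $y$ and set
$$w_{t+1}(\pi)=w_t(\pi)\big(1+s f_\pi(y)-s\,p(f_\pi)\big).$$
Otherwise set $w_{t+1}=w_t$.

Steps 1 and 2 define $\hat\pi_t$ on every question. After $n$ rounds the output $\hat\pi$ is the uniform mixture of $\hat\pi_1,\dots,\hat\pi_n$.

Guided samples affect only $w$, which decides where to explore. Rewards decide, through $v$, which of the covered behaviour to keep. The quantity $X_\pi$ is a clipped importance ratio times a relative advantage in a group of two.

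### 3.4 Notation Table

| Symbol | Meaning |
|---|---|
| $d$ | Bound on the log-size of $\Pi$ |
| $\eta$ | Error of the comparator $\pi^\star$ |
| $L,\ \beta$ | Coverage level and overlap |
| $\alpha=\beta/L$ | Equal to $1-\delta$ when $L=1$ |
| $u=\eta/\beta$ | Error floor |
| $N,\ B$ | Rollouts and expected guidance calls |

## 4 Theoretical Analysis

### 4.1 Assumptions

Theorem 1 needs no assumption. The rates use the following one.

**Assumption 1 (Overlap with a Good Policy).** Some $\pi^\star\in\Pi$ has $\mathrm{err}(\pi^\star)\le\eta$, and $\beta_L(G,\pi^\star;q)\ge\beta>0$ for every question and round.

A finite class is a mild restriction. Both error and overlap are 1-Lipschitz in $\pi$ under total variation, so an infinite class can be replaced by a net of radius $\beta\varepsilon/4$, uniform over questions. For $D$ bounded parameters and Lipschitz token log-probabilities, this gives $d=O(D\log(T/(\beta\varepsilon)))$.

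### 4.2 Covering and Selecting

Write $e_t=\mathrm{err}(\hat\pi_t,q_t)$. Let $G_t$ and $\nu_{t,\pi}$ be the guidance and the covered parts in round $t$.

**Lemma 1 (The Cover).** *The algorithm is well defined and its weights stay positive. In every round*

$$|\nu_\pi|=C\,p(f_\pi)+\pi(1-f_\pi)\quad\text{for all }\pi,\tag{2}$$

*and $\sum_\pi w_{t+1}(\pi)\le\sum_\pi w_t(\pi)$.*

*Proof.* The game is bi-affine on compact convex sets, so it has a saddle point. Suppose $w_t>0$. Then each $f_\pi$ minimises its own bracket, whose minimum is $|Cp\wedge\pi|$. This is (2).

Since $|\nu_\pi|\le1$, (2) gives $s\,p(f_\pi)\le s/C\le1/2$, so $w_{t+1}>0$. Also $v_{t+1}>0$, because $|\kappa X_\pi|\le1/2$. The game has positive value, so some $\nu_\pi$ is nonzero and step 2 is defined.

Finally, $p$ does at least as well against $(f_\pi)$ as the point mass at any $y$. Hence $\sum_\pi w_t(\pi)(f_\pi(y)-p(f_\pi))\le0$, whatever the guidance returns. ∎

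**Lemma 2 (The Cover Matches the Guidance on Failures).** *For every $\pi\in\Pi$,*

$$\mathbb E\sum_{t=1}^n e_t\big(\beta_L(G_t,\pi;q_t)-|\nu_{t,\pi}|\big)\le\frac{sLd}{\kappa\ln2}.$$

*Proof.* Fix a round, and write $f=f_\pi$ and $x=s\,p(f)\in[0,1/2]$. We have $1+sf(y)-x\ge(1+sf(y))(1-x)$. By concavity, $\ln(1+sf(y))\ge f(y)\ln(1+s)$ and $\ln(1-x)\ge-2x\ln2\ge-2x\ln(1+s)$. So, given that guidance is called, the expected increase of $\ln w(\pi)$ is at least

$$\frac{\ln(1+s)}{L}\big(L\,G_t(f)-C\,p(f)\big).$$

By (2),

$$|LG_t\wedge\pi|\le L\,G_t(f)+\pi(1-f)=L\,G_t(f)-C\,p(f)+|\nu_\pi|.$$

Guidance is called with probability $\tau e_t$, and $\tau\ln(1+s)=\kappa\ln2/s$. The expected increase of $\ln w(\pi)$ in round $t$ is therefore at least

$$\frac{\kappa\ln2}{sL}\,e_t\big(\beta_L(G_t,\pi;q_t)-|\nu_{t,\pi}|\big).$$

Lemma 1 gives $w_{n+1}(\pi)\le1$, so the total increase is at most $d$. ∎

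**Lemma 3 (Selection on the Covered Mass).** *For every $\pi\in\Pi$,*

$$\mathbb E\sum_{t=1}^n e_t|\nu_{t,\pi}|\le(1+4\kappa)\,\mathbb E\sum_{t=1}^n\mathrm{err}(\pi,q_t)+\frac{2Cd}{\kappa}.$$

*Proof.* Condition on the earlier rounds and on $q_t$. Put $a_\pi=e_t|\nu_\pi|$ and $b_\pi=\nu_\pi(\ell)$. The clipped ratio in (1) equals $\nu_\pi(o')/(Cp(o'))$ and is at most 1. Also $(z-z')^2\le z+z'$, and $z$ is independent of $(o',z')$. Hence

$$\mathbb EX_\pi=\frac{a_\pi-b_\pi}{C},\qquad \mathbb EX_\pi^2\le\frac{a_\pi+b_\pi}{C}.\tag{3}$$

The definition of $\hat\pi_t$ gives $\sum_\pi v_t(\pi)(a_\pi-b_\pi)=0$. So $\sum_\pi v_t(\pi)$ is a martingale with mean 1, and Jensen's inequality gives $\mathbb E\ln v_{n+1}(\pi)\le0$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\mathbb E\sum_t\big[(1-\kappa)a_{t,\pi}-(1+\kappa)b_{t,\pi}\big]\le\frac{Cd}{\kappa}.$$

Divide by $1-\kappa\ge1/2$. The claim follows from $(1+\kappa)/(1-\kappa)\le1+4\kappa$ and $b_{t,\pi}\le\mathrm{err}(\pi,q_t)$. ∎

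### 4.3 Main Theorems

**Theorem 1 (Overlap Inequality).** *For any verifier, any adaptively chosen questions and guidance distributions, any $n$ and every $\pi\in\Pi$,*

$$\mathbb E\sum_{t=1}^n\beta_L(G_t,\pi;q_t)\,\mathrm{err}(\hat\pi_t,q_t)\le(1+4\kappa)\,\mathbb E\sum_{t=1}^n\mathrm{err}(\pi,q_t)+\frac{6sLd}{\kappa}.$$

*The expected number of guidance calls is $\tau\,\mathbb E\sum_t\mathrm{err}(\hat\pi_t,q_t)$.*

*Proof.* Add Lemmas 2 and 3, and use $4+1/\ln2<6$. The number of calls is read off step 4. ∎

**Theorem 2 (Error and Cost).** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Run the algorithm on i.i.d. questions with*

$$\kappa=\frac{\varepsilon}{8(u+\varepsilon)},\qquad n=\Big\lceil\frac{96\,s\,d\,(u+\varepsilon)}{\alpha\varepsilon^2}\Big\rceil.$$

*Then $\mathbb E\,\mathrm{err}(\hat\pi)\le u+\varepsilon$, and*

$$B\le\frac{13\,d\,(u+\varepsilon)}{\alpha\,\varepsilon\,\log_2(1+s)},\qquad N\le sN_0,\quad\text{where }N_0=\frac{194\,d\,(u+\varepsilon)}{\alpha\,\varepsilon^2}.$$

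*Proof.* Apply Theorem 1 to $\pi^\star$ and divide by $\beta n$. Since $q_t$ is independent of $\hat\pi_t$,

$$\mathbb E\,\mathrm{err}(\hat\pi)\le u+4\kappa u+\frac{6sd}{\alpha\kappa n}\le u+\frac\varepsilon2+\frac\varepsilon2.$$

We have $N=2n$ and $B\le\tau n(u+\varepsilon)=\varepsilon n/(8s\log_2(1+s))$. Finally, $n\le97sd(u+\varepsilon)/(\alpha\varepsilon^2)$. ∎

The lower bounds allow the learner more freedom than our algorithm uses. An *$N$-learner* knows $P$, $\Pi$ and all parameters, and always halts. It draws at most $N$ questions and makes at most $N$ rollouts. It may submit any response, or call the guidance, on any question drawn so far. An *instance* has $\ln|\Pi|\le d$ and satisfies Assumption 1.

Our constructions choose hidden variables independently and uniformly, and $\Pi$ consists of the possible policies $\pi^\star$. Some hidden variables are *passwords* in $\{1,\dots,M\}$. At most one password is valid on each question, and the other values have loss 1 there. Until the guidance reveals a password, it affects the observations only when it is submitted where it is valid.

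Call such a submission *lucky*. Count the test of the output on a fresh question as submission $N+1$. The *masked run* gives loss 1 to lucky submissions and is otherwise unchanged.

**Lemma 4 (Guessing).** *Except with probability $(N+1)/M$, no submission is lucky and the true and masked runs coincide.*

*Proof.* The runs agree until the first lucky submission. In the masked run, condition on the history and on the hidden variables other than passwords. Each unrevealed password is still uniform, so each submission is lucky with probability at most $1/M$. ∎

**Theorem 3 (The Error Floor).** *Let $M=\lfloor e^d\rfloor$, and allow unlimited guidance.*

*(a) Every $N$-learner has expected error at least $\min\{1,u\}-(N+1)/M$ on some instance.*

*(b) If its output must be a mixture of members of $\Pi$, it has expected error at least $1-\beta-(N+1)/M$ on some instance with $\eta=0$.*

*Proof.* The responses are $0,1,\dots,M$, and there is one password $x_0$. We use two kinds of question.

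- On a *dead* question only $x_0$ is accepted, and the guidance returns $0$. The policy $\pi^\star$ returns $0$ with probability $\beta$ and $x_0$ otherwise.
- On an *easy* question only $0$ is accepted, and both $G$ and $\pi^\star$ return $0$.

The overlap is at least $\beta$ on both kinds.

For (a), give a dead question mass $\min\{1,u\}$ and an easy question the rest. Then $\mathrm{err}(\pi^\star)\le\eta$. Any success on the dead question is lucky, so Lemma 4 gives the bound on average over $x_0$.

For (b), use a single dead question, but accept $0$ as well. Now $\pi^\star$ is perfect. Every mixture of members of $\Pi$ submits a nonzero response with probability $1-\beta$, and such a response fails unless it is lucky. ∎

**Theorem 4 (Lower Bounds on Guidance and Rollouts).** *Let $u\le1/4$ and $\varepsilon\le1/32$. Put*

$$M=\Big\lceil\frac{N+1}{\alpha\varepsilon}\Big\rceil,\qquad m=\Big\lfloor\frac{d}{3\ln M}\Big\rfloor,$$

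*and assume $m\ge1$. Suppose an $N$-learner has expected error at most $u+\varepsilon$, and makes at most $B$ guidance calls in expectation, on every instance. Then, for a universal constant $c>0$:*

*(a) $B\ge c\,m(u+\varepsilon)/(\alpha\varepsilon)$ and $N\ge c\,m/\varepsilon$.*

*(b) If the learner commits to the number of calls for each question before drawing it, then $B\ge c\,m/(\alpha\varepsilon)$.*

*(c) If $\alpha\le1/2$, then $N\ge c\,m(u+\varepsilon)/(\alpha\varepsilon^2)$.*

*Proof of (a) and (b).* The construction hides a few learnable questions among dead ones. Let $k=1+\lfloor u/(8\varepsilon)\rfloor$, so that $(u+\varepsilon)/(9\varepsilon)\le k\le M$. Take $m$ blocks of $k$ questions, with each question of mass $8\varepsilon/m$.

In block $i$, the question with hidden index $j_i$ is *live*, and the others are dead with password $x_0$. The live question accepts only a password $x_i$, which $\pi^\star$ always returns. There the guidance returns $x_i$ with probability $\alpha$ and $0$ otherwise.

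Add one dead question to bring the dead mass to exactly $u$, and one easy question with the remaining mass. Assumption 1 holds, and $|\Pi|\le M(kM)^m\le M^{3m}\le e^d$.

Call block $i$ *opened* once the guidance there returns $x_i$. Let $\omega$ be the expected fraction of opened blocks. By Lemma 4, the expected error is at least $u+8\varepsilon(1-\omega)-\varepsilon$. Hence $\omega\ge3/4$.

A block can be opened only if its live question was drawn. So $\omega\le8\varepsilon N/m$, which gives the bound on $N$. In case (b), the expected number of calls returning a password is at most $8\varepsilon\alpha B$. It is also at least $\omega m$, which proves (b).

For the bound on $B$ in (a), let $S=k/(4\alpha)$. Until block $i$ is opened, the masked run agrees with a run in which that block always returns loss 1 and guidance $0$. That run is independent of $j_i$ and of the coins the guidance uses in block $i$. So each call in the block opens it with probability at most $\alpha/k$, and the first $\lfloor S\rfloor$ calls do so with probability at most $1/4$.

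Now apply Lemma 4, and Markov's inequality to the number of calls in each block of the true run:

$$\frac34\le\omega\le\frac14+\varepsilon+\frac{B}{mS}.$$

Thus $B\ge mk/(9\alpha)$.

*Proof of (c).* Let $K=\lfloor1/\alpha\rfloor\ge2$. Take $m$ equally likely questions. The responses are $K$ *arms* and $M$ password values. A password $x_0$ has loss 0 on every question.

On question $i$, a hidden arm $j_i$ has Bernoulli loss with mean $u$, and the other arms have mean $u+8\varepsilon\le1/2$. The policy $\pi^\star$ returns $j_i$ with probability $\beta$ and $x_0$ otherwise. The guidance is uniform on the arms, so it carries no information. Since $L/K\ge\beta$, Assumption 1 holds, and $|\Pi|\le MK^m\le e^d$.

Work in the masked run. Its expected error is at most $u+2\varepsilon$. So a sample from the output policy equals $j_i$ with probability at least $3/4$, on average over $i$.

Let $r=\lfloor2^{-14}(u+\varepsilon)/\varepsilon^2\rfloor$ and $S=K(r+1)/16$. Bounding KL by $\chi^2$ gives

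$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u+8\varepsilon)\big)\le\frac{128\varepsilon^2}{u+\varepsilon}.$$

By Pinsker's inequality, $r$ samples from these two laws are within total variation $1/16$.

Fix question $i$, and let $N_i$ be its number of rollouts. Let $A_j$ be the event that one of the following holds on this question:

- arm $j$ receives more than $r$ of the first $\lfloor S\rfloor$ rollouts;
- arm $j$ receives at most $r$ rollouts in all, and a sample from the output equals $j$.

This event depends on the losses of arm $j$ only through the first $r$ of them. Write $\mathbb P_j$ for the law given $j_i=j$, and $\mathbb P_0$ for the law when every arm of question $i$ has mean $u+8\varepsilon$. Then $\mathbb P_j(A_j)\le\mathbb P_0(A_j)+1/16$. At most $K/16+1$ of the events $A_j$ occur together, so

$$\frac1K\sum_j\mathbb P_j(A_j)\le\frac1{16}+\frac1K+\frac1{16}\le\frac58.$$

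If the output sample is $j$ and $N_i\le S$, then $A_j$ occurs. Markov's inequality and averaging over $i$ give $3/4\le5/8+N/(mS)$. Hence $N\ge mK(r+1)/128$, which proves (c). ∎

Only part (c) uses random rewards. With $s=1$, Theorem 2 matches the guidance bound up to a factor $O(\ln M)$. It matches the rollout bounds up to the same factor when $\alpha\le1/2$ or $u=O(\varepsilon)$.

The logarithm in the guidance bound is real. Suppose $N_0^2\le N\le e^{d/6}$, and take $s=N/N_0\ge\sqrt N$. Then $M\le N^2$, and the two theorems determine the minimax number of guidance calls up to a constant:

$$B^\star=\Theta\Big(\frac{d\,(1+u/\varepsilon)}{\alpha\ln N}\Big).$$

**Corollary 1 (Common Forms of Guidance).** *Theorem 2 with $s=1$ gives the following.*

- ***Biased guidance.*** *If $D_{\rm TV}(G,\pi^\star)\le\delta<1$ on every question, the error is at most $\eta/(1-\delta)+\varepsilon$. When $\eta\le(1-\delta)\varepsilon$, this takes $O(d/(1-\delta))$ calls.*
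- ***An imperfect teacher in the class.*** *If $G=\pi^\star$, the teacher is matched to within $\varepsilon$ using $O(d(1+\eta/\varepsilon))$ demonstrations.*
- ***A mostly wrong teacher.*** *Suppose each call follows $\pi^\star$ with probability $1/L$ and is arbitrary otherwise. Then the error is at most $\eta+\varepsilon$ after $O(Ld(1+\eta/\varepsilon))$ calls.*
- ***Guidance of doubtful value.*** *For a base model $\pi_0$, use the sampler $(G+\pi_0)/2$ at level $2L$. It then suffices that on each question either $G$ or $\pi_0$ has overlap $\beta$ at level $L$.*

*Proof.* In the first three cases, $(L,\beta)$ equals $(1,1-\delta)$, $(1,1)$ and $(L,1)$. In the last, $L(G+\pi_0)$ dominates both $LG$ and $L\pi_0$. ∎

### 4.4 Discussion

Take $L=1$ and $\beta=1-\delta$. The three questions have the following minimax answers.

**Answer 1 (When Guidance Helps).** Guidance guarantees a nontrivial accuracy exactly when its overlap $1-\delta$ with a policy in the class exceeds that policy's error. The guide may fail on almost all its attempts.

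**Answer 2 (The Cost of Bias).** Bias multiplies the comparator's error by $1/(1-\delta)$ and adds nothing else to the floor. A floor of $\delta$ does arise for learners confined to mixtures of class members, by Theorem 3(b). Our algorithm avoids it by discarding the uncovered part of each policy.

**Answer 3 (The Guidance Weight).** Where both counts are tight, the ratio of guided samples to rollouts at their joint optimum is $\lambda^\star=\tilde\Theta(\varepsilon)$. For $\eta=0$ this is $\tilde\Theta\big(d/((1-\delta)N)\big)$. It decays with the budget, as the weight proposed by Torres et al. does, but it *increases* with the bias. The calls must also be targeted: by Theorem 4(b), a weight that depends only on the training step costs about $1/\varepsilon$ times more.

## 5 Analysis

Cover-and-Select enumerates $\Pi$ and reweights whole responses. We now remove each of these features separately, at the price of a stronger assumption on the guide.

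### A1. Standard Training Steps

Suppose $G$ is fixed and lies in a known class $\mathcal G$ with $\ln|\mathcal G|\le d$. It may still be far from $\pi^\star$. Set

$$C=4L,\qquad n_0=\lceil16d/\alpha\rceil,\qquad n=\lceil324d/(\alpha\beta\varepsilon)\rceil.$$

Start from any policy $\mu$, and repeat the following stage.

1. **Fine-tune on failures.** Roll out $\mu$ on $n$ questions, and keep each with probability equal to its observed loss. Call the guidance on the first $n_0$ kept questions, and let $p\in\mathcal G$ maximise the likelihood. If fewer are kept, choose any $p$.
2. **Optimise a clipped surrogate.** On $n$ fresh questions draw $o\sim\mu$ and $o'\sim p$. Let $\pi'\in\Pi$ maximise the sum of the terms $X_\pi$ in (1).
3. **Combine.** Replace $\mu$ by $\mu'=\nu_{\pi'}+(1-|\nu_{\pi'}|)\mu$.

To sample from $\mu'$, draw $o\sim\pi'$, keep it with probability $\min\{1,Cp(o)/\pi'(o)\}$, and otherwise sample from $\mu$. This acceptance rule resembles speculative decoding (Leviathan et al., 2023), and step 2 resembles PPO (Schulman et al., 2017).

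**Theorem 5 (Oracle-Efficient Learning).** *Under Assumption 1, $J=\lceil\frac{3}{2\beta}\ln\frac2\varepsilon\rceil$ stages give expected error at most $2u+\varepsilon$. They use at most $Jn_0$ guidance calls, $3Jn$ rollouts and $J$ calls to each optimiser.*

*Proof.* Condition on $\mu$, and let $\xi=\mathrm{err}(\mu)$. Define

$$a(\pi)=\mathbb E_q\big[|\nu_\pi|\,\mathrm{err}(\mu,q)\big],\qquad b(\pi)=\mathbb E_q\,\nu_\pi(\ell),\qquad A=a-b.$$

Then $\mathrm{err}(\mu')=\xi-A(\pi')$. Also $0\le a\le\xi$, so $a+b\le2\xi-A$.

*The fine-tuning step.* We claim that

$$\mathbb E\,a(\pi^\star)\ge\frac56\beta\xi-\frac{51d}{\alpha n}.\tag{4}$$

We may assume $\xi>0$. Given that enough questions are kept, they are i.i.d. from $D(q)=P(q)\,\mathrm{err}(\mu,q)/\xi$. Let $h(p)=1-\mathbb E_{q\sim D}\sum_o\sqrt{pG}$.

For fixed $p$, the product of $\sqrt{p/G}$ over the guided samples has mean at most $e^{-n_0h(p)}$. At the likelihood maximiser the product is at least 1. Summing over $\mathcal G$ shows that the maximiser satisfies $\mathbb E\,e^{n_0h(p)}\le e^d$. Hence $\mathbb E\,h(p)\le d/n_0$.

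The identity $\frac43(\sqrt G-\sqrt p)^2-(G-4p)=\frac13(\sqrt G-4\sqrt p)^2$ gives

$$\mathbb E_{q\sim D}|\nu_{\pi^\star}|\ge\beta-L\,\mathbb E_{q\sim D}\sum_o(G-4p)_+\ge\beta-\frac{8L}{3}h(p).$$

So $a(\pi^\star)$ has conditional mean at least $5\beta\xi/6$.

Next, $\xi\cdot\mathbb P(\text{too few kept})\le3n_0/n$. This is immediate if $n\xi<2n_0$. Otherwise it follows from the Chernoff bound $e^{-n\xi/8}$. Since $n_0\le17d/\alpha$, (4) follows.

*The surrogate step.* Condition also on $p$, and put $\theta=\beta/13$. By (3) and $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\exp\Big(\theta\sum X_\pi\Big)\le\exp\Big(\frac{n\theta}{C}\big[(1-\theta)A(\pi)+2\theta\xi\big]\Big).$$

Divide by the right side, sum over $\Pi$ and apply Jensen's inequality. Together with the optimality of $\pi'$, this gives

$$\frac nCA(\pi^\star)\le\mathbb E\sum X_{\pi'}\le\frac nC\big[(1-\theta)\,\mathbb EA(\pi')+2\theta\xi\big]+\frac d\theta.$$

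Since $b(\pi^\star)\le\eta$ and $1\le1/(1-\theta)\le13/12$,

$$\mathbb EA(\pi')\ge a(\pi^\star)-\frac{13}{12}\eta-\frac{\beta\xi}{6}-\frac{57d}{\alpha n}.$$

*The recursion.* Combining this with (4),

$$\mathbb E\,\mathrm{err}(\mu')\le\Big(1-\frac{2\beta}3\Big)\xi+\frac{13}{12}\eta+\frac{108d}{\alpha n}.$$

After $J$ stages the expected error is at most $e^{-2\beta J/3}+\frac{13}{8}u+162d/(\alpha\beta n)\le2u+\varepsilon$. ∎

### A2. Multi-Turn Environments

An agent cannot discard an episode once it has acted. Consider episodes of $T$ steps with finitely many actions, unknown history-dependent random dynamics, and a final loss $z\in[0,1]$. Policies map histories to action distributions. A guidance call now returns *one action*, drawn from an unknown $\pi^\star\in\Pi$ at a visited history. We assume $\mathrm{err}(\pi^\star)\le\eta$.

Fix $n\ge3$ and $\kappa\in(0,1/2]$, and set $\gamma=\kappa/(8\ln n)$ and $\rho=\gamma/8$. Keep one weight vector $w$, initially $1/|\Pi|$. At each history, play an action distribution $p$ that maximises

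$$\sum_a\int_0^{p(a)}\sum_\pi w(\pi)\min\{\pi(a)/x-1,\gamma\}\,dx.$$

Write $\psi_\pi=\min\{\pi/p-1,\gamma\}$, with $0/0=0$ and $x/0=\infty$ for $x>0$. Bounded functions of likelihood ratios play a similar role in $\rho$-estimation (Baraud, Birgé and Sart, 2017).

After each episode, with probability $z$, pick a uniform step $h$ and obtain a guided action $y$ there. With $a_h$ the action that was played, multiply $w(\pi)$ by $1+X_\pi/18$, where

$$X_\pi=\psi_\pi(y)-(1-\rho)\,p(\psi_\pi)-\rho\,\psi_\pi(a_h).$$

The output $\hat\pi$ follows the policy of a uniformly chosen episode.

**Theorem 6 (Guidance in Unknown Environments).** *After $n$ episodes,*

$$\mathbb E\,\mathrm{err}(\hat\pi)\le(1+2\kappa)\eta+\frac{10^4\,Td\ln n}{\kappa n}.$$

*The expected number of guided actions is $n\,\mathbb E\,\mathrm{err}(\hat\pi)$. In particular, if $\eta\le\varepsilon$, then error $3\varepsilon$ takes $\tilde O(Td/\varepsilon)$ episodes and $O(Td\ln n)$ guided actions.*

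*Proof. The potential.* The objective has continuous partial derivatives $\sum_\pi w(\pi)\psi_\pi(a)$. At a maximiser, every action in the support of $p$ has the largest derivative. Hence $\sum_\pi w(\pi)X_\pi\le0$, and the total weight never increases. Weights stay positive because $|X_\pi|\le2$.

At a given history write $\psi=\psi_{\pi^\star}$ and $V=\sum_a(\pi^\star(a)-p(a))\psi(a)$. Every term of $V$ is nonnegative, and

$$p(\psi^2)\le V,\qquad\pi^\star(\psi^2)\le2V,\qquad-p(\psi)\le V/\gamma.\tag{5}$$

The first two hold term by term, on separating the cases $\pi^\star\le(1+\gamma)p$ and $\pi^\star>(1+\gamma)p$. The third follows from $-p(\psi)=\sum_a(\pi^\star-(1+\gamma)p)_+$.

Averaging over $y$, we get $\mathbb EX_{\pi^\star}=V+\rho(p(\psi)-\psi(a_h))$ and $\mathbb EX_{\pi^\star}^2\le9V+3\rho^2\psi(a_h)^2$. Therefore

$$18\,\mathbb E_y\ln\Big(1+\frac{X_{\pi^\star}}{18}\Big)\ge\Gamma_h:=\frac V2+\rho\big(p(\psi)-\psi(a_h)\big)-\frac{\rho^2\psi(a_h)^2}{6}.$$

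The total increase of $\ln w(\pi^\star)$ is at most $d$, so

$$\sum_{t=1}^n\mathbb E\Big[z_t\sum_h\Gamma_{t,h}\Big]\le18Td.\tag{6}$$

*Comparison with the likelihood ratio.* Fix an episode and condition on the earlier ones. Split $\psi=c-g$, where $c=\max\{\psi,-\gamma\}$ and $g\in[0,1]$. Since $\psi^2\ge4\gamma g$, (5) gives $\rho\,p(g)\le V/32$. Also $\psi^2\le2c^2+2g$. Writing $c_h$ and $g_h$ for the values at $a_h$, we obtain

$$\Gamma_h/\rho\ge3V_h/\gamma+p_h(c)-c_h-c_h^2/4+g_h/2.\tag{7}$$

Let $Z=\prod_h\pi^\star(a_h)/p_h(a_h)$. The dynamics cancel in a change of measure, so $\mathbb E[zZ]\le\eta$. Each factor of $Z$ is at least

$$1+c_h-g_h\ge(1+c_h)(1-2g_h)_+\ge e^{c_h-c_h^2}(1-2g_h)_+.$$

Hence

$$1-Z\le2\sum_hg_h+\max_{\sigma\in\{0,1\}}\sigma\sum_h(c_h^2-c_h).$$

Put $Y_\sigma=(1-\sigma/4)c+(1+\sigma)c^2/4$. With (7), the last bound gives

$$\frac{1-Z}{4}-\frac1\rho\sum_h\Gamma_h\le2\gamma\max_\sigma D_\sigma,\qquad D_\sigma=\frac1{2\gamma}\sum_h\Big[Y_\sigma(a_h)-p_h(c)-\frac{3V_h}{\gamma}\Big].\tag{8}$$

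*The remainder.* We have $|Y_\sigma|\le2|c|\le2\gamma$. Since $c\ge\psi$ and $c^2\le\psi^2$, (5) gives $p(Y_\sigma)\le p(c)+V/\gamma$ and $p(Y_\sigma^2)\le4V$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_{a\sim p}\,e^{Y_\sigma(a)/(2\gamma)}\le\exp\Big(\frac{p(c)+3V/\gamma}{2\gamma}\Big).$$

Applying this at each step shows that $\mathbb E\,e^{D_\sigma}\le1$. Since $x\le\ln n+e^x/n$, it follows that $\mathbb E[z\max_\sigma D_\sigma]\le\mathbb E[z]\ln n+2/n$.

Multiply (8) by $4z$ and take expectations. As $8\gamma\ln n=\kappa$ and $16\gamma\le1$,

$$(1-\kappa)\,\mathbb E[z]\le\eta+\frac1n+\frac4\rho\,\mathbb E\Big[z\sum_h\Gamma_h\Big].$$

Summing over episodes and using (6) gives

$$(1-\kappa)\sum_t\mathbb E[z_t]\le n\eta+1+\frac{4608\,Td\ln n}{\kappa}.$$

This implies the error bound. The expected number of calls is $\sum_t\mathbb E[z_t]$. For the last claim take $\kappa=1/2$ and $n$ of order $(Td/\varepsilon)\ln(2Td/\varepsilon)$. ∎

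The factor $Td$ is necessary up to logarithms. In the proof of Theorem 4(a), take $u=0$, $\alpha=1$ and $M\ge T$. Replace block $i$ by one question whose correct response is $0$ everywhere, except for $x_i$ at a hidden position $j_i\le T$. A guided action reveals $x_i$ only at that position. The same argument with $k=T$ gives $B\ge mT/9$.

## 6 Conclusion

For general policy classes and verifiers, the worst-case value of guidance is determined by its overlap with a good policy. We found the exact error floor and the minimax number of guided samples. We also showed that a small number of calls, made after failures, can support arbitrarily accurate learning from a biased guide.

The results have limits. The guarantees hold in expectation, the tuning uses $\eta$, $\beta$ and $L$, and we report no experiments. The algorithm with optimal rates is not computationally efficient, while Theorem 5 needs a class containing the guide and loses a factor of two in the floor. Our rollout bounds do not match when $\alpha>1/2$ and $u\gg\varepsilon$. Finally, overlap is measured on whole responses and can shrink with their length. Theorem 6 works action by action but assumes an unbiased guide, and the error floor for biased guidance in multi-turn environments remains open.
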